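# Locality of Bayes-Optimal Parameter Estimation for Log-Concave Thurstone Choice Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of item strengths from top-1 choices in a Thurstone choice model. The noise has a log-concave density, and the strengths are independent with known, otherwise arbitrary, distributions on $[-b,b]$. The schedule of comparison sets is fixed in advance and has no assumed structure.

We show that the smallest achievable mean squared error is a local quantity. Suppose that an item takes part in at most $D$ comparisons on average. Estimating each strength from only the choices within distance $r$ of the item then increases this error by at most $Cb^2\sqrt{D\log r}\,r^{-1/4}$, where $C$ is an absolute constant. For binary classification with sets of at most $k$ items, the expected fraction of misclassified items increases by at most $C(k^9/r)^{1/4}\sqrt{\log r}$, whatever the number of comparisons. Locality fails for some noise that is not log-concave.

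We also show that, for every fixed $\epsilon>0$, the optimal error is attained to within $\epsilon b^2$ in randomized polynomial time, given an oracle for choice probabilities. This holds on every schedule if each strength has a bounded number of possible values, and for arbitrary distributions if $D$ is bounded.

## 1 Introduction

This paper concerns the estimation of item strengths from the winners of contests. In a Thurstone choice model, each item of a comparison set performs at its strength plus independent noise, and only the best performer is recorded. The Luce, Bradley–Terry and Gaussian models are special cases. Rating systems such as TrueSkill (Herbrich et al., 2006) combine such a model with independent priors for the strengths.

Vojnović and Yun (2017) asked how estimation accuracy depends on the noise and on the schedule of comparison sets. They bounded the error of maximum likelihood in terms of the Fiedler value, a global measure of connectivity, and advised designers to keep schedules well connected. For two classes of nearby strengths and uniformly random sets, they found up to a constant factor how many comparisons are needed to classify every item.

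Results of this kind do not identify the best attainable error when each item is compared a bounded number of times. We ask two questions about that error. Which features of the schedule determine it? Can it be attained efficiently?

Neither answer is evident. In a well-connected schedule, much of any neighbourhood lies on its boundary, so distant choices cannot simply be cut off. In the problem of finding a hidden community, local estimators are in fact far from optimal (Montanari, 2015). Moreover, the posterior need not be log-concave. For two classes in the Bradley–Terry model it is a ferromagnetic Ising model with fields of both signs. Approximate counting for such models is in general as hard as #BIS, the problem of counting independent sets in bipartite graphs (Goldberg and Jerrum, 2007).

Our results assume log-concave noise and independent bounded strengths with known distributions.

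We prove that the choices within a fixed distance of each item suffice to attain the Bayes risk to any prescribed accuracy (Theorem 1). The distance depends only on the accuracy, relative to the range of strengths, and on the average number of comparisons per item. It does not otherwise depend on the schedule, the noise, the priors or the number of items. As a consequence, disconnected leagues of bounded size can be as accurate as well-connected schedules (Corollary 1).

We give a randomized algorithm that attains the Bayes risk to any fixed accuracy in polynomial time (Theorem 2). It requires either a bounded number of strength values per item or a bounded average number of comparisons per item.

For binary classification, we remove the dependence on the number of comparisons altogether. The required distance depends only on the accuracy and the largest set size (Theorem 3).

Finally, we exhibit noise that is not log-concave for which no fixed distance suffices (Proposition 1).

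The proof of locality sorts many locally plausible posterior samples into an increasing chain. Sorting lowers neither the entropy nor, up to a small error, the likelihood. Hence almost every member of the chain has nearly the prior marginals. An increasing chain with constant marginals is constant, so the local data nearly determine the sample.

### 1.1 Related Work

Error bounds that depend on the schedule were given by Hajek et al. (2014), Shah et al. (2016) and Vojnović and Yun (2017). For the Bradley–Terry model, Hendrickx et al. (2020), Chen (2023) and Yang and Ma (2026) obtained sharper guarantees on general graphs. These works bound the error for fixed strengths. In the Bayesian setting, Alsan et al. (2018) proved lower bounds on the risk, and Cantwell and Moore (2022) developed belief propagation for comparison data.

The closest result on locality is that of El Alaoui and Montanari (2021). They treat general pairwise observations with side information, on amenable graphs, where boundaries are negligible. Yu and Polyanskiy (2023) prove uniqueness of belief propagation fixed points for Ising models on trees. We use the special form of the Thurstone likelihood, and need neither amenability, a tree structure, nor side information.

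Several of our tools are known. The sequential sampling map is Rosenblatt's (1952), and the rearrangement inequality is Lorentz's (1953). Ruozzi (2012) used sorting to compare log-supermodular models with their graph covers. Csóka (2010) showed that the related problem of maximum flow is locally approximable.

Liu and Yin (2026) sample from positive log-supermodular distributions on $n$ bits in time $\exp(\tilde O(n^{1/3}))$, using coarse variational estimates of partition functions. Lemma 7 below is a coarse result of the same kind, and we claim no novelty for it. Its proof draws on the sequential perturbation idea of Hazan and Jaakkola (2012), random pinning (Montanari, 2008) and a covariance bound of Newman (1980). What is new in Theorem 2 is that such coarse accuracy already yields the Bayes risk.

### 1.2 Organization of the Paper

Section 2 sets up the problem and proves the key lemma. Section 3 establishes locality, Section 4 treats computation, and Section 5 treats binary classification. Section 6 discusses the assumptions and Section 7 concludes. Background facts and the remaining proofs are in the Appendix.

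## 2 Problem Formulation and Notation

A *schedule* is a fixed sequence $S_1,\dots,S_m$ of subsets of $\{1,\dots,n\}$, each with at least two items. In comparison $t$, item $i\in S_t$ has performance $\theta_i+\varepsilon_{t,i}$. The noise variables are independent of each other and of $\theta$, with known density $f$ and distribution function $F$.

We observe $Y=(y_1,\dots,y_m)$, where $y_t$ is the best performer in $S_t$. Given $\theta$, item $y$ is chosen from $S$ with probability
$$p_{y,S}(\theta)=\int f(z-\theta_y)\prod_{j\in S\setminus\{y\}}F(z-\theta_j)\,dz. \tag{1}$$

We use two conditions.

**A1** The density $f$ is log-concave.

**A2** The strengths $\theta_1,\dots,\theta_n$ are independent, with known distributions on $[-b,b]$.

Condition A1 holds for Gaussian, double-exponential, Laplace and uniform noise. The distributions in A2 may differ between items and may have atoms. We say that the schedule has *load* at most $D$, where $D\ge1$, if $\sum_t|S_t|\le Dn$.

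**Local Estimation.** Two items are adjacent if they share a comparison set, and distance refers to this graph. Let $Y_{i,r}$ consist of the choices from all sets that contain an item at distance less than $r$ from $i$. Thus $Y_{i,1}$ is the record of item $i$'s own comparisons.

**Estimation Accuracy.** The smallest mean squared errors of unrestricted and of local estimators are
$$R^\star=\frac1n\sum_i \mathbf E\,\mathrm{Var}(\theta_i\mid Y),\qquad R_r=\frac1n\sum_i \mathbf E\,\mathrm{Var}(\theta_i\mid Y_{i,r}).$$
We call $R^\star$ the *Bayes risk*. The error $R_r$ is nonincreasing in $r$, and
$$R_r-R^\star=\frac1n\sum_i\mathbf E\big(\mathbf E[\theta_i|Y]-\mathbf E[\theta_i|Y_{i,r}]\big)^2. \tag{2}$$

We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, in natural units, and $h$ for the binary entropy. The letter $C$ denotes absolute constants. The notation $\tilde O$ hides logarithmic factors in its argument.

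### 2.1 Supermodularity, Labels, and Rearrangements

A function $\phi$ with values in $[-\infty,\infty)$ is *supermodular* if
$$\phi(x\vee x')+\phi(x\wedge x')\ge\phi(x)+\phi(x'),$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. A nonnegative function is *log-supermodular* if its logarithm is supermodular.

Our first lemma replaces the strengths by finitely many labels. It is proved in Appendix B.

**Lemma 1.** *Assume A1 and A2, and let $q\ge2$. There are independent labels $X_i\in\{0,\dots,q-1\}$, each value having positive probability, and nondecreasing functions $\bar\theta_i$ with values in $[-b,b]$, such that*
$$L_t(y\mid x)=\mathbf P[y_t=y\mid X_{S_t}=x]$$
*is log-supermodular in $x$ for all $t$ and $y$. Writing*
$$\Gamma=\sum_tH(y_t\mid X_{S_t})-H(Y\mid X),$$
*we can arrange either of the following.*

*(a) If the load is at most $D$, then $\mathbf E|\theta_i-\bar\theta_i(X_i)|\le 2b/q$ and $\Gamma\le Dn\log(eq)/q$.*

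*(b) If each strength takes at most $q$ values, then $\theta_i=\bar\theta_i(X_i)$ and $\Gamma=0$.*

The *sorted version* $Z^\uparrow$ of a random vector $Z$ has the same one-dimensional marginals as $Z$, and all its coordinates are nondecreasing functions of one uniform variable.

**Lemma 2 (Lorentz).** *If $Z$ takes finitely many values and $\phi$ is supermodular, then $\mathbf E\phi(Z^\uparrow)\ge\mathbf E\phi(Z)$.*

### 2.2 A Key Lemma

Let $U_1,\dots,U_n$ and $\tau$ be uniform on $[0,1]$, independent of each other and of $Y$. For each possible data set $y$, define a posterior sample $X^*(y,U)$ one coordinate at a time by
$$X_i^*(y,U)>a\iff U_i>G_{i,a}(y,U_{<i}),$$
where
$$G_{i,a}(y,U_{<i})=\mathbf P[X_i\le a\mid Y=y,\ X_{<i}=X^*_{<i}(y,U)].$$
Then $(X^*(Y,U),Y)$ has the law of $(X,Y)$.

A *resampling* is a Markov kernel $K$ on data sets that preserves the law of $Y$. Let $Y'$ be drawn from $K(Y,\cdot)$, independently of $U$ and $\tau$. Put
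$$\rho^K_{i,a}=\mathbf P[X_i^*(Y',U)>a\mid Y,U],\qquad X_i^K=\sum_{a=0}^{q-2}\mathbf 1\{\rho^K_{i,a}>\tau\}.$$
Given $Y$ and $U$, the vector $X^K$ is the sorted version of $X^*(Y',U)$.

The next lemma allows every item its own resampling.

**Lemma 3.** *Let $K_1,\dots,K_n$ be resamplings. Put $X'_i=X_i^{K_i}$ and $\delta_i=\max_a\mathbf E[\rho^{K_i}_{i,a}(1-\rho^{K_i}_{i,a})]$. Then*
$$6\sum_i\delta_i^2\le\Gamma+\sum_t\Delta_t,\qquad\text{where }\ \Delta_t=H(y_t\mid X'_{S_t})-H(y_t\mid X_{S_t}).$$

**Proof.** We first show that
$$H(X'\mid Y,\tau)\ge H(X\mid Y). \tag{3}$$

The entropy of a label with distribution function $g$ is $\mathcal H(g)=\sum_a\varphi(g_a-g_{a-1})$. Here $g_{-1}=0$, $g_{q-1}=1$, and $\varphi(s)=-s\log s$, extended by $-\infty$ for $s<0$. A concave function of a difference of two coordinates is supermodular, so $\mathcal H$ is supermodular.

Fix $Y$ and $U_{<i}$, and draw $Y'$ from $K_i(Y,\cdot)$. By definition, $X'_i>a$ exactly when the probability over $Y'$ of the event $G_{i,a}(Y',U_{<i})<U_i$ exceeds $\tau$. Up to a null set, this says that $U_i$ exceeds the $\tau$-quantile of $G_{i,a}(Y',U_{<i})$.

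Hence the distribution function of $X'_i$ given $(Y,U_{<i},\tau)$ is the sorted version of the vector $G_i(Y',U_{<i})=(G_{i,a}(Y',U_{<i}))_a$. Lemma 2 gives
$$H(X'_i\mid Y,U_{<i},\tau)\ge\mathbf E\,\mathcal H(G_i(Y',U_{<i}))=H(X_i\mid Y,X_{<i}),$$
where the equality holds because $(Y',U)$ has the law of $(Y,U)$. Since $X'_{<i}$ is a function of $(Y,U_{<i},\tau)$, the chain rule yields (3).

Next, $X'_i$ has the law of $X_i$, and the labels $X_i$ are independent. Therefore
$$H(X'\mid\tau)\le\sum_iH(X'_i\mid\tau)=H(X)-\sum_iI(X'_i;\tau).$$
As $\tau$ is independent of $Y$, combining this with (3) gives
$$H(Y\mid X',\tau)=H(Y)+H(X'\mid Y,\tau)-H(X'\mid\tau)\ge H(Y\mid X)+\sum_iI(X'_i;\tau).$$
The left side is at most $\sum_tH(y_t\mid X'_{S_t})$. Thus $\sum_iI(X'_i;\tau)\le\Gamma+\sum_t\Delta_t$.

Finally, fix $i$ and $a$, and write $\rho=\rho^{K_i}_{i,a}$. Let $\psi(s)=\mathbf P[\rho>s]=\mathbf P[X'_i>a\mid\tau=s]$ and $\bar\psi=\int_0^1\psi$. The Cauchy–Schwarz and Pinsker inequalities give
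$$\big(\mathbf E[\rho(1-\rho)]\big)^2=\Big(\int_0^1(1-2s)(\psi(s)-\bar\psi)\,ds\Big)^2\le\frac13\int_0^1(\psi-\bar\psi)^2\le\frac16I(X'_i;\tau).\qquad\blacksquare$$

## 3 Local Estimation

In this section we bound the loss from ignoring distant choices.

**Theorem 1.** *Assume A1 and A2, and let $r\ge2$.*

*(a) On every schedule of load at most $D$,*
$$R_r-R^\star\le Cb^2\,\frac{\sqrt{D\log r}}{r^{1/4}}.$$

*(b) If each strength takes at most $q$ values, then*
$$R_r-R^\star\le Cb^2\sqrt{\frac{Dq\log r}{r}},$$
*and here $D$ need only bound the load with repeated sets counted once.*

We make three remarks before the proof.

First, only the average load enters. Individual items may take part in arbitrarily many comparisons, and individual sets may be arbitrarily large. Choice probabilities may be zero, as happens for uniform noise.

Second, part (b) uses only conditional independence of the observations and log-supermodularity of their likelihoods. It therefore also covers full and partial rankings (Appendix B).

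Third, $R_r$ is an average of a function of the radius-$r$ neighbourhood of an item, including its priors. Two schedules with the same distribution of such neighbourhoods have the same $R_r$, so their Bayes risks differ by at most the stated bound. The following is one instance.

**Corollary 1.** *Assume A1 and A2 with identically distributed strengths, and let $r\geq2$. Consider the schedules in which every set has $k$ items, every item is in $d$ sets, and the item–set incidence graph has no cycle of length at most $4r$. On all of them, $r$ rounds of belief propagation have the same mean squared error. It exceeds the Bayes risk of each by at most $Cb^2\sqrt{d\log r}\,r^{-1/4}$.*

Indeed, all radius-$r$ neighbourhoods are the same tree, on which belief propagation computes $\mathbf E[\theta_i\mid Y_{i,r}]$ exactly. For $k=2$, such schedules exist for all $d$ and $r$ (Erdős and Sachs, 1963). A disjoint union of copies of one of them is again such a schedule, and its Fiedler value is zero.

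**Proof of Theorem 1.** We bound $R_{2r}-R^\star$ for $r\ge1$, which suffices by monotonicity. Let $Y^t_s$ be the union of the data $Y_{i,s}$ over $i\in S_t$. For $i\in S_t$ and $s\geq1$,
$$\{y_t\}\subseteq Y_{i,s}\subseteq Y^t_s\subseteq Y_{i,s+1}. \tag{4}$$

Define the resampling $K_i$ as follows. Choose $s$ uniformly from $\{r,\dots,2r-1\}$, keep $Y_{i,s}$, and redraw the other choices from their conditional law given $Y_{i,s}$. Define $K^t$ in the same way using $Y^t_s$. We apply Lemma 3 with the kernels $K_i$, and abbreviate $X^t=X^{K^t}_{S_t}$. Two further lemmas are needed.

**Lemma 4.** *For $i\in S_t$ we have $\mathbf P[X^t_i\ne X'_i]\le q/(2r)$. For all $i$ and $a$,*
$$\mathbf E\big|\mathbf P[X_i>a\mid Y]-\mathbf P[X_i>a\mid Y_{i,2r}]\big|\le2\delta_i.$$

**Proof.** Let $\xi=\mathbf 1\{X^*_i(Y,U)>a\}$, and put $M_s=\mathbf E[\xi\mid Y_{i,s},U]$ and $M^t_s=\mathbf E[\xi\mid Y^t_s,U]$. By (4), the sequence $M_r,M^t_r,M_{r+1},M^t_{r+1},\dots$ is a martingale. Moreover,
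$$\rho^{K_i}_{i,a}=\frac1r\sum_{s=r}^{2r-1}M_s,\qquad \rho^{K^t}_{i,a}-\rho^{K_i}_{i,a}=\frac1r\sum_{s=r}^{2r-1}(M^t_s-M_s).$$
The increments in the last sum are orthogonal, with total variance at most $\mathrm{Var}\,\xi\le1/4$. So $\tau$ falls between $\rho^{K^t}_{i,a}$ and $\rho^{K_i}_{i,a}$ with probability at most $1/(2r)$. Summing over $a$ proves the first claim.

By concavity of $x(1-x)$ and the martingale property,
$$\delta_i\ge\frac1r\sum_{s=r}^{2r-1}\mathbf E[M_s(1-M_s)]\ge\mathbf E[M_{2r}(1-M_{2r})]=\tfrac12\mathbf E|\xi-M_{2r}|.$$
Averaging $\xi-M_{2r}$ over $U$ proves the second claim. $\blacksquare$

**Lemma 5.** *For every $t$,*
$$-\mathbf E\log L_t(y_t\mid X^t)\le H(y_t\mid X_{S_t}),\qquad \Delta_t\le|S_t|\,\frac qr\log(er).$$

**Proof.** The kernel $K^t$ does not change $y_t$. Given $Y$ and $U$, apply Lemma 2 to the supermodular function $\log L_t(y_t\mid\cdot)$. With $Y'$ drawn from $K^t(Y,\cdot)$, this gives
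$$\mathbf E\log L_t(y_t\mid X^t)\ge\mathbf E\log L_t\big(y'_t\mid X^*_{S_t}(Y',U)\big)=-H(y_t\mid X_{S_t}).$$

Cross-entropy is at least entropy, so $H(y_t\mid X^t)\le H(y_t\mid X_{S_t})$. Hence
$$\Delta_t\le H(X^t\mid X'_{S_t})\le\sum_{i\in S_t}H(X^t_i\mid X'_i).$$
Lemma 4 and Fano's inequality (B3 in Appendix A) finish the proof. $\blacksquare$

Lemmas 3 and 5 now give
$$\frac1n\sum_i\delta_i\le\sqrt{\frac{\Gamma}{6n}+\frac{Dq\log(er)}{6r}}. \tag{5}$$

Up to a constant, $\bar\theta_i(X_i)$ is a nonnegative combination of the indicators $\mathbf 1\{X_i>a\}$, with total weight at most $2b$. Lemma 4 therefore implies
$$\mathbf E\big|\mathbf E[\theta_i|Y]-\mathbf E[\theta_i|Y_{i,2r}]\big|\le4b\delta_i+2\,\mathbf E|\theta_i-\bar\theta_i(X_i)|. \tag{6}$$
The difference on the left never exceeds $2b$. By (2), $R_{2r}-R^\star$ is at most $2b$ times the average of (6) over $i$.

For part (a), use Lemma 1(a) with $q=\lceil\sqrt r\rceil+1$ in (5) and (6). For part (b), use Lemma 1(b) and treat all choices from the same set as one observation. Its likelihood is a product of log-supermodular functions, and $\Gamma$ remains zero. $\blacksquare$

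## 4 Polynomial-Time Estimation

When degrees are large, even a small neighbourhood may contain every item. We therefore give a separate algorithm.

We count an arithmetic operation, a random draw, or an evaluation of $L_t$ as one step. Each value of $L_t$ is a choice probability. The algorithm is also given the label probabilities, the mean and range of each strength given its label, and the length of the support of $f$.

**Theorem 2.** *Assume A1 and A2, and let $\epsilon\in(0,1/2)$. There is a randomized estimator with mean squared error at most $R^\star+\epsilon b^2$ and running time*

*(a) $\exp(\tilde O(D/\epsilon^4))\,\mathrm{poly}(n,m)$ on every schedule of load at most $D$;*

*(b) $\exp(\tilde O(q/\epsilon^2))\,\mathrm{poly}(n,m)$ on every schedule, if each strength takes at most $q$ values.*

The theorem follows from two lemmas. The first says that a perturbation of relative entropy $o(n)$ cannot move a constant fraction of the posterior means by a constant amount.

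**Lemma 6.** *Let $P$ be a law of $(X,Y)$ on a finite set, under which the labels $X_i$ are independent and every posterior is log-supermodular. Let $u_i$ be nondecreasing functions with values in $[0,1]$. For every other law $Q$,*
$$\mathbf E_Q\sum_i\big|\mathbf E_Q[u_i(X_i)\mid Y]-\mathbf E_P[u_i(X_i)\mid Y]\big|\le\sqrt{2n\,\mathrm{KL}(Q\|P)}.$$

**Proof.** We may assume that the relative entropy is finite. Fix $Y$, and let $\langle\cdot\rangle$ denote posterior expectation under $P$.

Let $A$ be the sum of $u_i(X_i)-\langle u_i(X_i)\rangle$ over those $i$ for which the difference in the statement is positive. Let $B$ be the same sum over the other items. The left side of the claim is $\mathbf E_Q[A-B]$.

Both $A$ and $B$ are centred and nondecreasing in $X$. For $\lambda>0$, Jensen's inequality gives $\langle e^{\lambda B}\rangle\ge1$ and $\langle e^{-\lambda A}\rangle\ge1$. Three applications of the FKG inequality (B2) then give
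$$\langle e^{\lambda(A-B)}\rangle\le\langle e^{\lambda A}\rangle\langle e^{-\lambda B}\rangle\le\langle e^{\lambda(A+B)}\rangle\langle e^{-\lambda(A+B)}\rangle=\langle e^{\lambda(\Sigma-\Sigma')}\rangle.$$
Here $\Sigma$ and $\Sigma'$ are the values of $\sum_iu_i(X_i)$ in two independent posterior samples.

After averaging over $Y$ under $P$, each of $\Sigma$ and $\Sigma'$ is a sum of $n$ independent variables in $[0,1]$, and they have the same mean. The Cauchy–Schwarz inequality and Hoeffding's lemma yield $\mathbf E_Pe^{\lambda(A-B)}\le e^{\lambda^2n/2}$. The variational formula for relative entropy now gives
$$\lambda\,\mathbf E_Q[A-B]\le\mathrm{KL}(Q\|P)+\lambda^2n/2.$$
Optimizing over $\lambda$ completes the proof. $\blacksquare$

The second lemma supplies a sampler with this coarse accuracy. It is proved in Appendix C.

**Lemma 7.** *Let $\mu\propto e^g$ be a distribution on $\{0,1\}^d$, where $g$ is supermodular and given by an oracle. Suppose that the support is specified by implications $x_j\le x_l$ and fixed coordinates. For every even $T\ge2$, one can draw in $\mathrm{poly}(dT^T)$ steps from a law $\nu$ with*
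$$\mathrm{KL}(\nu\|\mu)\le Cd\log^2T/T.$$

**Proof of Theorem 2.** Let $\eta$ be a small constant multiple of $\epsilon^2$, and take the labels of Lemma 1. In case (a), choose $q=\tilde O(D/\epsilon^2)$ with $\Gamma\le\eta n$ and $1/q\le\eta$.

Let $Q$ be the true law of $(X,Y)$, and let
$$P(x,y)=\prod_i\mathbf P[X_i=x_i]\prod_tL_t(y_t\mid x_{S_t}).$$
Then $\mathrm{KL}(Q\|P)=\Gamma\le\eta n$, and every posterior $\mu_y$ under $P$ is log-supermodular.

Encode the labels by the $d=n(q-1)$ bits $\mathbf 1\{x_i>a\}$. Appendix B shows that the support of $\mu_y$ has the form required by Lemma 7. That lemma, with $T=\tilde O(q/\eta)$, gives a sampler whose law satisfies $\mathrm{KL}(\nu_y\|\mu_y)\le\eta n$ for every $y$.

Let $Q'$ be the law obtained by drawing $Y$ from $Q$ and then $X$ from $\nu_Y$. The chain rule gives $\mathrm{KL}(Q'\|P)\le2\eta n$. Apply Lemma 6 to both $Q$ and $Q'$, with $u_i=(\bar\theta_i+b)/(2b)$. We obtain
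$$\frac1n\sum_i\mathbf E\big|\mathbf E_{\nu_Y}\bar\theta_i-\mathbf E[\bar\theta_i(X_i)\mid Y]\big|\le7b\sqrt\eta. \tag{7}$$

Let $\hat\theta_i$ be the average of $\bar\theta_i$ over $\lceil1/\eta\rceil$ independent draws from $\nu_Y$. By (7) and Lemma 1, the average over $i$ of $\mathbf E|\hat\theta_i-\mathbf E[\theta_i|Y]|$ is at most $10b\sqrt\eta$. The excess mean squared error is thus at most $20b^2\sqrt\eta\le\epsilon b^2$. $\blacksquare$

## 5 Binary Classification

We now suppose that each strength is $-b$ or $b$. Let $\mathcal E^\star$ be the smallest expected fraction of misclassified items. Let $\mathcal E_r$ be the same quantity when item $i$ must be classified from $Y_{i,r}$.

**Theorem 3.** *Assume A1 and A2 with strengths in $\{-b,b\}$. On every schedule whose sets have at most $k$ items, and for every $r\ge2$,*
$$\mathcal E_r-\mathcal E^\star\le C\,(k^9/r)^{1/4}\sqrt{\log r}.$$

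The bound does not depend on $n$, $m$, $b$, the noise or the class probabilities. The proof, in Appendix D, selects a subschedule that carries almost all the information about $\theta$. It then shows that the cost of sorting a comparison is at most proportional to how informative a comparison can be.

The algorithm of Section 4 also applies here. It extends to the balanced classes considered by Vojnović and Yun.

**Corollary 2.** *Assume A1 and strengths in $\{-b,b\}$, and let $\epsilon\in(0,1/2)$. A randomized classifier with running time $\exp(\tilde O(\epsilon^{-2}))\,\mathrm{poly}(n,m)$ has the following guarantees.*

*(a) Under A2, its error is at most $\mathcal E^\star+\epsilon$ on every schedule.*

*(b) If $\theta$ is uniform among vectors with $n/2$ items in each class, its error is within $\epsilon+C\sqrt{\log n/n}$ of optimal on every schedule.*

*(c) If the sets are independent and uniform of a given size, its worst-case error over such balanced vectors is within $\epsilon+C\sqrt{\log n/n}$ of the minimax error.*

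**Proof.** Classify each item by majority over the draws in the proof of Theorem 2. The excess error at an item is at most twice the error in its estimated posterior class probability. This proves (a).

For (b), run the algorithm with independent fair classes as the prior in $P$, and let $Q$ be the balanced model. Then
$$\mathrm{KL}(Q\|P)=\log\Big(2^n\big/\tbinom n{n/2}\Big)\le\log(n+1).$$
This adds at most $Cb\sqrt{\log n/n}$ to (7).

For (c), first relabel the items uniformly at random. The error is then the same for all balanced vectors, so it equals the average error bounded in (b). The minimax error is at least the optimal average error. $\blacksquare$

## 6 Discussion of Results

Theorem 1 is consistent with bounds based on the Fiedler value, which concern fixed and possibly unfavourable strengths. An unfavourable vector can shift a large, poorly connected group of items, and few comparisons will reveal the shift. With independent strengths, the average of a large group is known in advance.

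Log-concavity cannot be dropped. The next result, proved in Appendix E, adapts the hidden community example of Montanari (2015) and Hajek et al. (2018).

**Proposition 1.** *There are a bounded noise density and constants $c>0$ and $D$ with the following property. For every $r$, there are a schedule of pair comparisons with load at most $D$, and independent two-valued strengths in $[-3/2,3/2]$, such that $R_r-R^\star\ge c$.*

Thurstone choice models thus differ not only in how much a choice reveals, but also in whether distant choices are needed to interpret it.

Our guarantees are additive and concern averages over items. They do not address exact recovery or a single prescribed item. We do not claim that the exponents are optimal, and the running time is exponential in a power of $1/\epsilon$.

## 7 Conclusion

For log-concave noise and independent bounded strengths, the Bayes risk of a schedule of bounded load is determined to any fixed accuracy by neighbourhoods of bounded radius. It can be attained to that accuracy in polynomial time. For two classes and sets of bounded size, both statements hold without a bound on the load. A designer with such priors can therefore evaluate a schedule from its local structure. It remains open whether the load can be removed from Theorem 1(a).

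## Appendix A. Background Material

**B1** Integrating a log-supermodular function over some coordinates, against a product measure, gives a log-supermodular function (Karlin and Rinott, 1980).

**B2** Under a log-supermodular distribution on a finite product of chains, any two nondecreasing functions have nonnegative covariance (Fortuin et al., 1971). Conditioning on the values of some coordinates preserves log-supermodularity.

**B3** If $Z$ and $Z'$ take values in a set of size $q$ and $\mathbf P[Z\ne Z']\le p\le q$, then $H(Z\mid Z')\le p\log(eq/p)$. This follows from Fano's inequality, since the bound increases on $(0,q]$.

**B4** A supermodular function on a sublattice of $\{0,1\}^M$, specified by implications and fixed coordinates, can be maximized with $\mathrm{poly}(M)$ evaluations and arithmetic operations (Schrijver, 2000).

**Proof of Lemma 2.** We may assume $\mathbf E\phi(Z)>-\infty$. Among laws with the marginals of $Z$ that maximize $\mathbf E\phi$, choose one that maximizes the second moment of the coordinate sum.

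Suppose that two points of its support are incomparable. Moving equal mass from them to their maximum and minimum preserves the marginals, does not decrease $\mathbf E\phi$, and strictly increases that second moment. This is a contradiction. So the support is a chain, and the law is that of $Z^\uparrow$. $\blacksquare$

## Appendix B. Proof of Lemma 1

Write $\theta_i=Q_i(V_i)$, where $Q_i$ is the quantile function and the $V_i$ are independent and uniform. Partition $[0,1]$ into $q$ intervals of positive length, and let $X_i$ be the index of the interval containing $V_i$. In case (a) the intervals have equal length. In case (b) they are chosen, for each item, so that $Q_i$ is almost everywhere constant on each. Set $\bar\theta_i(a)=\mathbf E[\theta_i\mid X_i=a]$.

**Log-Supermodularity.** Since $f$ is log-concave, so is $F$. The integrand of (1) is therefore log-supermodular in $(z,\theta)$, and $p_{y,S}$ is log-supermodular by B1.

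This property is preserved by substituting $\theta_i=Q_i(v_i)$, and by multiplying by the indicator that $v_i$ lies in interval $x_i$. Integrating over $v$ and dividing by the interval lengths shows that $L_t$ is log-supermodular.

The same argument applies to a ranking. Its likelihood is the integral of $\prod_jf(z_j-\theta_j)$ over a set defined by inequalities $z_j\le z_l$, and such a set is a sublattice.

**Support.** Let $w\in(0,\infty]$ be the length of the support of $f$. We have $L_t(y\mid x)>0$ exactly when, for each other $j\in S_t$,
$$\operatorname{ess\,inf}(\theta_j\mid X_j=x_j)-\operatorname{ess\,sup}(\theta_y\mid X_y=x_y)<w.$$
Both terms are nondecreasing in their labels. In terms of the bits $\mathbf 1\{x_i>a\}$, these conditions are implications and fixed coordinates, as is the monotonicity of the encoding itself.

**Error Bounds.** Case (b) is immediate. In case (a), the oscillations of $Q_i$ over the intervals sum to at most $2b$, which bounds $\mathbf E|\theta_i-\bar\theta_i(X_i)|$ by $2b/q$. Also $H(Y\mid X)\ge H(Y\mid V)=\sum_tH(y_t\mid V_{S_t})$, so
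$$\Gamma\le\sum_tI(y_t;V_{S_t}\mid X_{S_t}).$$

Redraw each $V_i$ independently within its interval, keep the noise, and let $\tilde y_t$ be the new winner. Given $X_{S_t}$, it is independent of $V_{S_t}$. Hence the $t$-th term is at most $H(y_t\mid\tilde y_t)$.

Now redraw the coordinates one at a time. Given the noise and the other coordinates, the winner is a step function of $V_i$ with at most one jump. It can change only if the interval of $V_i$ contains that jump, which has probability at most $1/q$. Thus $\mathbf P[y_t\ne\tilde y_t]\le|S_t|/q$, and B3 gives $H(y_t\mid\tilde y_t)\le|S_t|\log(eq)/q$. Summing over $t$ completes the proof. $\blacksquare$

## Appendix C. Proof of Lemma 7

**The Algorithm.** Give each coordinate $j$ an independent uniform *stage* $s(j)\in\{1,\dots,T\}$. Take the complete $T$-ary tree of depth $T$. For each $j$ and each node $v$ of depth $s(j)-1$, draw an independent uniform bijection $\sigma_{v,j}$ from the children of $v$ to $\{1,\dots,T\}$.

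Integers $c_{v,j}\in\{0,\dots,T\}$ determine a vector $z_\ell(c)$ at each leaf $\ell$. Its $j$-th coordinate is $\mathbf 1\{\sigma_{v,j}(u)\le c_{v,j}\}$, where $v$ and $u$ are the ancestors of $\ell$ at depths $s(j)-1$ and $s(j)$. Over $c$ and vectors $x_\ell\in\{0,1\}^d$, maximize
$$\Phi_g(c,x)=T^{-T}\sum_\ell\Big(g(x_\ell)-\|x_\ell-z_\ell(c)\|_1\log T\Big)+\sum_{v,j}T^{-s(j)}\log\binom T{c_{v,j}}.$$
Output $x_\ell$ at a uniformly random leaf, and let $\nu$ be the law of the output.

Each coordinate of $z_\ell(c)$ is a nondecreasing function of one coordinate of $c$. Hence $\Phi_g$ is supermodular. Encoding $c$ in unary, B4 gives the stated running time.

Write $Z=\sum_xe^{g(x)}$. We bound $\mathbf E\max\Phi_g$ from both sides.

**Upper Bound.** Fix the stages, and for now let $g$ be any function. For a node $v$ of depth $s$ and an assignment $z$ to the coordinates of stages at most $s$, define $W_v(z)$ recursively. At a leaf it is $\max_x(g(x)-\|x-z\|_1\log T)$. At any other node,
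$$T\,W_v(z)=\max_c\Big\{\sum_uW_u(z,z^u(c))+\sum_j\log\binom T{c_j}\Big\}.$$
Here $u$ ranges over the children, $j$ ranges over stage $s+1$, and $z^u_j(c)=\mathbf 1\{\sigma_{v,j}(u)\le c_j\}$. At the root, $W$ equals $\max\Phi_g$.

For fixed $c$, the array $(z^u_j)$ is uniform among the $\prod_j\binom T{c_j}$ arrays with sums $c_j$. The functions $W_u$ are identically distributed, and are independent of each other and of this array. Bounding the maximum of the exponentials by their sum gives
$$\mathbf Ee^{TW_v(z)}\le\Big(\sum_{z'}\mathbf Ee^{W_u(z,z')}\Big)^T.$$
Jensen's inequality and induction give
$$\mathbf Ee^{\max\Phi_g}\le\sum_{z,x}e^{g(x)}T^{-\|x-z\|_1}=(1+1/T)^dZ.$$

Applying this to the function $\log\nu$ yields $\mathbf E\max\Phi_{\log\nu}\le d/T$. Evaluating $\Phi_{\log\nu}$ at the maximizer of $\Phi_g$, we obtain
$$\mathbf E\max\Phi_g\le\frac dT+\mathbf E_\nu[g-\log\nu]=\frac dT+\log Z-\mathrm{KL}(\nu\|\mu). \tag{8}$$

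**Lower Bound.** Put $U_{u,j}=(\sigma_{v,j}(u)-\omega_{u,j})/T$, where the $\omega_{u,j}$ are independent and uniform on $[0,1]$. Along the path to any fixed leaf, these are $d$ independent uniform variables.

Order the coordinates by stage, breaking ties by index. Generate $x_\ell$ by setting its $j$-th coordinate to $\mathbf 1\{U_{u,j}\le p_j\}$, where $p_j$ is the probability under $\mu$ that $x_j=1$ given the preceding coordinates. Then $x_\ell$ has law $\mu$ and is independent of the stages.

Let $\bar p_j$ be the same probability given only the earlier stages. It depends on $\ell$ only through $v$. Let $c_{v,j}/T$ be $\bar p_j$ rounded towards $1/2$ to a multiple of $1/T$. The vectors $x_\ell$ and $z_\ell(c)$ then differ at $j$ with probability at most $\mathbf E|p_j-\bar p_j|+1/T$.

We also have
$$\frac1T\log\binom T{c_{v,j}}\ge h(\bar p_j)-\frac{\log(T+1)}T,\qquad \mathbf Eh(\bar p_j)\ge\mathbf Eh(p_j).$$
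Since $\mathbf E_\mu g+\sum_j\mathbf Eh(p_j)=\log Z$, it follows that
$$\mathbf E\max\Phi_g\ge\log Z-\frac{Cd\log T}T-\log T\sum_j\mathbf E|p_j-\bar p_j|. \tag{9}$$

It remains to bound the last sum. Condition on the stages and on the values of the coordinates of stages before $s$. For $j$ in stage $s$, let $J$ be its predecessors in that stage, and let $B=\mathbf 1\{p_j>\bar p_j\}$. Whatever the $\{0,1\}$-valued function $B$ of $x_J$, the function $\sum_{l\in J}x_l-B$ is nondecreasing. So B2 gives
$$\mathbf E|p_j-\bar p_j|=2\,\mathrm{Cov}(x_j,B)\le2\sum_{l\in J}\mathrm{Cov}(x_j,x_l).$$

Let $R$ be the set of coordinates of stages before $s$. Given $R$, two other coordinates both lie in stage $s$ with probability $(T-s+1)^{-2}$. Stage $s$ therefore contributes at most
$$(T-s+1)^{-2}\;\mathbf E\,\mathrm{Var}\Big(\sum_jx_j\;\Big|\;R,x_R\Big).$$
For $s\ge2$, the estimate $\frac T{s-1}\sum_{j\in R}x_j$ of $\sum_jx_j$ has mean squared error at most $d(T-s+1)/(s-1)$, which bounds the expected conditional variance. Stage 1 contributes at most $d/T$. Hence
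$$\sum_j\mathbf E|p_j-\bar p_j|\le\frac dT+\sum_{s=2}^T\frac d{(s-1)(T-s+1)}\le\frac{Cd\log T}T.$$
Combining this with (8) and (9) proves the lemma. $\blacksquare$

## Appendix D. Proof of Theorem 3

Rescale so that $\sup f=1$, and put $\beta=\min(b,1)$. We bound $\mathcal E_{2r}-\mathcal E^\star$. We may assume that $\eta=(k^9/r)^{1/2}\le1$, since otherwise the claim is trivial.

**Step 1: Separation.** Let $\kappa=\beta/(4ek^2)$, and write $p_S$ for the vector of choice probabilities from $S$. For $\theta,\theta'\in\{-b,b\}^n$, we show that
$$\|p_S(\theta)-p_S(\theta')\|_1\ge\kappa\quad\text{if }\theta-\theta'\text{ is not constant on }S. \tag{10}$$

Suppose that $i,j\in S$, with $\theta_i=b$ and $\theta_j=-b$. If $j$ wins, then $i$ wins after their noise variables are exchanged. Item $i$ also wins when it has the largest noise and $\varepsilon_j>\varepsilon_i-2b$, and this event does not arise from such an exchange. Hence
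$$p_{i,S}-p_{j,S}\ge\int f(z)\big(F(z)-F(z-2b)\big)F(z)^{|S|-2}\,dz.$$

By A1, the function $f(F^{-1}(u))$ is concave on $(0,1)$, so it is at least $\min(u,1-u)$. Take $z$ with $1-1/k\le F(z)\le1-1/(2k)$. Either $F(z-2b)\le1/4$, or $f\ge1/(2k)$ on $[z-2b,z]$. In both cases $F(z)-F(z-2b)\ge\beta/(2k)$. Since $(1-1/k)^{k-2}\ge1/e$, the integral is at least $\kappa$.

Thus $p_{i,S}-p_{j,S}$ is at least $\kappa$, zero, or at most $-\kappa$, according to the sign of $\theta_i-\theta_j$. This proves (10).

**Step 2: A Subschedule.** Let $\lambda=\kappa^2\eta/8$. Start from $A=\emptyset$, and add a comparison $t$ to $A$ as long as one exists with $I(\theta;y_t\mid Y_A)>\lambda$. Since $H(\theta)\le n\log2$, we end with
$$|A|\le Cnk^4/(\beta^2\eta). \tag{11}$$

Let $\theta'$ be an independent sample from the posterior given $Y_A$. For $t\notin A$, Pinsker's inequality and the triangle inequality give
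$$\mathbf E\|p_{S_t}(\theta)-p_{S_t}(\theta')\|_1^2\le8\lambda.$$
By (10), $\theta-\theta'$ is constant on $S_t$ except with probability $\eta$. By B3, $H(\theta_i-\theta_j\mid Y_A)\le\eta\log(3e/\eta)$ for all $i,j\in S_t$.

Join two items if they share a discarded set, and take a spanning forest of this graph. The discarded choices depend on $\theta$ only through the differences along its edges, of which there are fewer than $n$. Hence
$$I(\theta;Y\mid Y_A)\le n\eta\log(3e/\eta).$$

Apply Lemma 6 with $Q$ the true law, and with $P$ the law that redraws the discarded choices given $Y_A$, independently of $\theta$. Then $\mathrm{KL}(Q\|P)=I(\theta;Y\mid Y_A)$. The optimal error at an item is a 1-Lipschitz function of its posterior class probability. The optimal error of the subschedule therefore satisfies
$$\mathcal E^\star(A)\le\mathcal E^\star+\sqrt{2\eta\log(3e/\eta)}. \tag{12}$$

**Step 3: The Cost of Sorting.** Run the proof of Theorem 1 on the subschedule, with $q=2$ and without merging repeated sets. We claim that
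$$\Delta_t\le Ck^5\beta^2\log(er)/r. \tag{13}$$
For $b>1/(2k^2)$ this follows from Lemma 5, so suppose that $b\le1/(2k^2)$.

The probability $p_{y,S}$ is 1-Lipschitz in each strength and equals $1/|S|$ at zero. It is thus at least $1/(2k)$ on $[-b,b]^S$, and changing one class changes it by at most $2b$. Unimodality gives $\int|f(z-b)-f(z+b)|\,dz\le4b$. By (1), the mixed second differences of $p_{y,S}$ are therefore at most $8b^2$ in absolute value.

For the four values obtained by varying the classes of two items,
$$p_{11}p_{00}-p_{10}p_{01}=p_{00}(p_{11}-p_{10}-p_{01}+p_{00})-(p_{10}-p_{00})(p_{01}-p_{00})\le12b^2.$$
So the mixed second differences of $\log L_t(y\mid\cdot)$ lie in $[0,48k^2b^2]$. Subtract the affine function that agrees with $\log L_t(y\mid\cdot)$ at zero and at the unit vectors. The remainder changes by at most $48k^3b^2$ when one label changes.

By (4), for $i\in S_t$ the pairs $(y_t,X'_i)$ and $(y_t,X^t_i)$ both have the law of $(y_t,X_i)$. The affine part therefore has the same expectation at $X'_{S_t}$ as at $X^t$. Lemmas 4 and 5 now give
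$$H(y_t\mid X'_{S_t})\le-\mathbf E\log L_t(y_t\mid X'_{S_t})\le H(y_t\mid X_{S_t})+48k^4b^2/r,$$
which proves (13).

**Step 4: Conclusion.** Lemmas 3 and 4, together with (11) and (13), give
$$\mathcal E_{2r}(A)-\mathcal E^\star(A)\le\frac2n\sum_i\delta_i\le C\sqrt{\frac{k^9\log(er)}{\eta r}}.$$
Neighbourhoods in the subschedule contain less data, so $\mathcal E_{2r}\le\mathcal E_{2r}(A)$. Adding (12) and substituting the value of $\eta$ proves the theorem. $\blacksquare$

## Appendix E. Proof of Proposition 1

Let the noise be uniform on $[-1.35,-1.15]\cup[1.15,1.35]$. Fix $\alpha<1/16$ with $2h(2\alpha)<1/40$, and put $d=1/(2\alpha^2)$.

Take $N$ left items and $N$ right items, each independently *special* with probability $\alpha$. Left items have strength $1/2$, or $3/2$ if special. Right items have strength $-1/2$, or $-3/2$ if special. Compare each left–right pair independently with probability $d/N$.

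Call a win by the right item an *upset*. An upset is impossible if both items are special, and otherwise has probability $1/4$. We let $N\to\infty$ with $r$ fixed.

**Local Estimators.** Neighbourhoods converge to a Poisson($d$) branching tree. Let $\pi_s$ be the posterior probability that the root is special, given the data to depth $s$. Let $\Lambda_s$ be the likelihood ratio of special to ordinary, and put $z_s=\mathbf E[\Lambda_s^2\mid\text{ordinary}]$.

Since $\pi_s\le2\alpha\Lambda_s$, we have
$$\mathbf E\pi_s^2=\alpha\,\mathbf E[\pi_s\mid\text{special}]\le2\alpha^2z_s.$$
A child whose own subtree gives posterior $\pi$ multiplies the likelihood ratio by $1-\pi$ after an upset, and by $1+\pi/3$ otherwise. For an ordinary root, this factor has second moment $1+\pi^2/3$. Thus
$$z_{s+1}=\exp(d\,\mathbf E\pi_s^2/3)\le e^{z_s/3}.$$
As $z_0=1$, induction gives $z_s\le2$. The mean of $R_r$ over schedules therefore tends to $\alpha-\mathbf E\pi_r^2\ge\alpha-4\alpha^2$.

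**Unrestricted Estimators.** Let $A$ and $B$ be the special sets on the two sides, and let $(A',B')$ be a posterior sample. With probability tending to one, all four sets have size $(1+o(1))\alpha N$. There is no upset in $A'\times B'$.

Fix $(A,B)$, and consider a candidate $(A',B')$ of this size with $|A'\setminus A|+|B'\setminus B|\ge\alpha N/2$. For large $N$, at least $\alpha^2N^2/5$ pairs of $A'\times B'$ lie outside $A\times B$. Each is independently compared and upset with probability $d/(4N)$. The probability that none is upset is at most $e^{-N/40}$.

There are at most $e^{2Nh(2\alpha)}$ candidates, so with probability tending to one all of them are excluded. The mean of $R^\star$ equals $\mathbf E[|A'\setminus A|+|B'\setminus B|]/(2N)$, which is therefore at most $\alpha/4+o(1)$.

The mean of $R_r-R^\star$ thus has lower limit greater than $\alpha/2$. The load is at most $2d$ with probability tending to one. Hence some schedule satisfies the proposition with $c=\alpha/2$ and $D=2d$. $\blacksquare$
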